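# The Price of Certified Truthfulness: Efficient Mechanism Architectures Guarantee No More than Grand Bundling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based mechanism design seeks an architecture that is **truthful** for all parameter values, **efficient** to evaluate, and **expressive** enough to compete with any efficient truthful mechanism. We determine how much revenue such an architecture can guarantee, assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For one additive buyer, we construct efficiently samplable priors on which a polynomial-size, exactly truthful mechanism extracts a $1-\varepsilon$ fraction of the entire surplus. On infinitely many of them, any given architecture of polynomial size earns at most $1+\varepsilon$ times the revenue of a single price for the grand bundle. This holds with unlimited training, and even if the architecture guarantees only a small constant expected regret. When total values lie in $[1,H]$, the best possible guarantee is therefore exactly $1/(1+\ln H)$. With unrestricted values and $m$ items, the loss reaches $m^{1/2-\varepsilon}$. The complexity assumption is necessary.

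## 1 Introduction

The revenue reported for a learned mechanism is meaningful only if bidders have no reason to lie to it. The literature secures this in three ways.

- **Menu-based approaches** optimize within a class that is truthful by construction, such as finite menus or affine maximizers (Dütting et al., 2019; Curry et al., 2023; Wang et al., 2024).
- **Verification-based approaches** train a network and then prove bounds on its regret (Curry et al., 2020).
- **Convex pricing approaches** replace a finite menu by a network that is convex in the allocation.

PFM-Net [PFM] takes the third route, with the aim of being truthful, expressive and efficient at once. Its authors prove universal approximation without a size bound, and note that small networks cannot approximate all convex functions. They argue that networks can still exploit the structure of well-structured problems. In their larger experiments, discretized menus fall back to the revenue of grand bundling, while convex networks exceed it.

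This suggests a precise goal. Call a problem well structured if a small circuit computes an exactly truthful mechanism with high revenue. Is there an architecture, present or future, that guarantees truthfulness and earns comparable revenue on all such problems? Counting arguments and the hardness of training do not settle this, because a good small mechanism exists and the parameters may be chosen with full knowledge of it. Nor is it enough to exhibit a mechanism that the architecture cannot represent, since a very different mechanism might earn as much.

**Our Contributions** We answer the question for all architectures at once. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which would collapse the polynomial hierarchy (Yap, 1983), the following hold.

1. For every finite distribution of the buyer's total value, the gap is as large as it could be. An efficient truthful mechanism extracts almost the full surplus, while the architecture earns almost nothing beyond the bundle price (Theorem 3.1).
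2. For total values in $[1,H]$, the optimal worst-case guarantee is exactly $1/(1+\ln H)$. The one-parameter bundling baseline attains it (Corollary 3.2).
3. For unrestricted values, the gap is at least $m^{1/2-\varepsilon}$ (Theorem 3.3).

Both theorems also cover networks that come with a checkable proof of small expected regret. Related work, and the ideas that we borrow, are discussed in Appendix A.

## 2 Problem Setting

**The model** A platform sells $m$ items to one additive buyer of type $t\in\mathbb R_{\ge0}^m$. A prior $F$ is given by a *sampler*: a Boolean circuit that maps a uniform seed from a specified integer range to a type. Let $\mathcal T$ be the finite set of nonnegative rational vectors in the sampler's output format.

A mechanism $M=(x,p)$ maps each report in $\mathcal T$ to an allocation in $[0,1]^m$ and a rational payment. Its revenue is $\mathrm{Rev}(M;F)=\mathbb E_F[p(t)]$. We write $|F|$ and $|M|$ for the description sizes of the circuits.

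**Regret** We count both misreporting and walking away:
$$\mathrm{rgt}(t)=\max\Big\{0,\ \max_{t'\in\mathcal T}\big(\langle x(t'),t\rangle-p(t')\big)\Big\}-\big(\langle x(t),t\rangle-p(t)\big).$$
The mechanism is *truthful*, that is, incentive compatible and individually rational, if $\mathrm{rgt}\equiv0$ on $\mathcal T$.

**Two benchmarks** Let $\Lambda$ be the law of the total value $\lambda=\|t\|_1$, and set
$$\mathrm{Val}(\Lambda)=\mathbb E[\lambda],\qquad \mathrm{BRev}(\Lambda)=\max_{u}\ u\Pr[\lambda\ge u].$$
No truthful mechanism earns more than $\mathrm{Val}$. One price for the grand bundle earns $\mathrm{BRev}$.

**Definition 2.1** (Architecture). An *architecture* $\mathcal A$ is a polynomial-time algorithm, with polynomial advice allowed. It takes a prior $F$, a parameter bit string $\theta$ and a report, and returns an allocation and a payment. Write $\mathcal A_{F,\theta}$ for the resulting mechanism.

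The architecture is *$\xi$-truthful* if $\mathcal A_{F,\theta}$ has $\mathbb E_F[\mathrm{rgt}]\le\xi$ for all $F$ and $\theta$. Its maximum expected utility at size $S$ is
$$\mathrm{MEU}_S(\mathcal A;F)=\max_{|\theta|\le S}\mathrm{Rev}(\mathcal A_{F,\theta};F).$$

Finite menus and affine maximizers over finite lists are $0$-truthful. PFM-Net is $\xi$-truthful when the buyer's convex program is solved to accuracy $\xi$.

Verification after training also fits the definition. Let $\theta$ contain an arbitrary network and a regret certificate in any sound, polynomial-time checkable proof system, and sell nothing if the certificate is invalid.

**Our goal** We measure architectures against efficient truthful mechanisms.

**Definition 2.2** (Guarantee). An architecture *guarantees a fraction $\beta$* on a class of priors if there is a polynomial $S$ such that
$$\mathrm{MEU}_{S(|F|+|M|)}(\mathcal A;F)\ge\beta\,\mathrm{Rev}(M;F)$$
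for every $F$ in the class and every circuit $M$ that computes a truthful mechanism.

## 3 Characterization of Certifiable Revenue

**Theorem 3.1.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Fix $\varepsilon\in(0,1)$ and a distribution $\Lambda$ on finitely many positive rationals, with rational probabilities. There are a constant $\xi>0$ and a family $\mathcal F$ of priors, each with total-value law $\Lambda$ and a sampler of size $\mathrm{poly}(m)$, such that:*

1. *Every $F\in\mathcal F$ admits a truthful mechanism of circuit size $\mathrm{poly}(m)$ with revenue at least $(1-\varepsilon)\mathrm{Val}(\Lambda)$.*
2. *For every $\xi$-truthful architecture $\mathcal A$ and every constant $c$, there are $F\in\mathcal F$ with arbitrarily large $m$ and*
$$\mathrm{MEU}_{m^c}(\mathcal A;F)\le(1+\varepsilon)\,\mathrm{BRev}(\Lambda).$$

The family does not depend on the architecture. The theorem yields the exact worst-case ratio.

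**Corollary 3.2.** *Fix $H>1$ and consider the priors whose total value lies in $[1,H]$. The largest fraction guaranteed by a $0$-truthful architecture is*
$$\begin{cases}\dfrac1{1+\ln H}&\text{if }\mathrm{coNP}\not\subseteq\mathrm{NP/poly},\\[2mm] 1&\text{otherwise.}\end{cases}$$
*In the first case, grand bundling attains it.*

When the range of values may grow, the loss is polynomial in the number of items.

**Theorem 3.3.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$ and fix $\varepsilon\in(0,1/2)$. There are a constant $\xi>0$ and a family of priors, each with $\mathrm{BRev}=1$ and a sampler of size $\mathrm{poly}(m)$, such that:*

1. *Every member admits a truthful mechanism of circuit size $\mathrm{poly}(m)$ with revenue at least $m^{1/2-\varepsilon}$.*
2. *For every $\xi$-truthful $\mathcal A$ and every constant $c$, there are members $F$ with arbitrarily large $m$ and $\mathrm{MEU}_{m^c}(\mathcal A;F)\le1+\varepsilon$.*

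All proofs are in Appendix C.

## 4 Methodology

We turn a graph $G$ into a prior. If $G$ is 3-colorable, no truthful mechanism does noticeably better than bundling. If $G$ is far from 3-colorable, an efficient truthful mechanism does much better. Since revenue can be estimated by sampling, good parameters for a truthful architecture would be a short proof that $G$ is not 3-colorable.

Call $G$ *far* if every 3-coloring leaves at least an $\alpha$ fraction of its edges monochromatic, where $\alpha$ is the constant of Lemma B.1. Graphs are simple and have at least one edge. Their number $n$ of vertices is sufficiently large.

**Mean-preserving spreads** Write $\Delta(\Omega)$ for the probability simplex on a finite set $\Omega$.

**Definition 4.1.** For distributions $\mu,\nu$ on $\Delta(\Omega)$, write $\mu\preceq_\eta\nu$ if they have a coupling $(z,\tilde z)$ with
$$\mathbb E\,\big\|\mathbb E[\tilde z\mid z]-z\big\|_1\le\eta .$$

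By Jensen's inequality, it suffices to check the bound when conditioning on any variable that determines $z$. Errors add under tensor products of independent vectors, because $\|\bigotimes_j u_j-\bigotimes_j z_j\|_1\le\sum_j\|u_j-z_j\|_1$ for probability vectors.

**The core construction** The main technical step is the following unconditional statement.

**Proposition 4.2.** *Fix a rational $\delta\in(0,1/2)$. A polynomial-time algorithm, with advice depending only on $n$, maps $G$ to a set $\Omega$ with $n\le|\Omega|\le\mathrm{poly}(n)$ and to samplers for two distributions $\mu,\nu$ on $\Delta(\Omega)$. The distributions have the same mean, and the seed spaces depend only on $n$. Moreover:*

- *(a) If $G$ is 3-colorable, then $\mu\preceq_\eta\nu$ with $\eta=O(3^{-n})$.*
- *(b) If $G$ is far, there is a polytope $Y\subseteq[0,1]^\Omega$ with*
$$\max_{y\in Y}\langle y,z\rangle\le\delta\quad(z\in\operatorname{supp}\nu),\qquad \max_{y\in Y}\langle y,z\rangle\ge1-\delta\quad(z\in\operatorname{supp}\mu).$$
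*Given $G$ and the advice, every rational linear function can be maximized exactly over $Y$ in polynomial time.*

The last sentence is the main difficulty. The polytope $Y$ becomes a menu, and truthfulness requires a best response for every report, including reports far from the prior's support.

To obtain it, we attach colorings to the words of a code and of one of its cosets. The two sets of words are at Hamming distance at most $6k$. A list decoder reaches only $4k$ in the same units, but we can use it from both sides. One use optimizes over a convex hull, and the other finds violated constraints.

**The priors** Let $\Lambda$ put mass $f_l>0$ on $\lambda_l$, where $\lambda_1<\dots<\lambda_K$. Draw a *level* $l$ with probability $f_l$. Then draw $z_1,\dots,z_K$ independently, with
$$z_j\sim\nu\ \text{ for } j<l,\qquad z_j\sim\mu\ \text{ for } j\ge l. \tag{1}$$
The type is $\lambda_l v$, where $v$ is a probability vector that encodes $(z_1,\dots,z_K)$. Let $D_l$ be the law of $v$ at level $l$. Theorem 3.1 uses the encoding $v=z_1\otimes\dots\otimes z_K$, and Theorem 3.3 uses a shorter Hadamard encoding.

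## 5 Justification of the Construction

**Colorable graphs** When higher levels are spreads of lower ones, a buyer can imitate a lower level without losing expected value. Put $\kappa=\min_l f_l\lambda_l$.

**Lemma 5.1.** *Suppose $D_j\preceq_\eta D_l$ for all $j<l$. Every mechanism with expected regret at most $\xi$ satisfies*
$$\mathbb E[\max\{p(t),0\}]\le(1+K\eta+\xi/\kappa)\,\mathrm{BRev}(\Lambda).$$

**Far graphs** In this case the platform can offer level $l$ lotteries that test $z_l$. By (1), they appeal to level $l$ much more than to higher levels. The next two propositions record both cases for the two encodings.

**Proposition 5.2.** *Fix $\Lambda$ and a rational $\varepsilon\in(0,1)$, and use the tensor encoding with $\delta=\varepsilon/2$.*

- *If $G$ is 3-colorable, the hypothesis of Lemma 5.1 holds with $K\eta=o(1)$.*
- *If $G$ is far, a truthful mechanism of size $\mathrm{poly}(m)$ earns at least $(1-\varepsilon)\mathrm{Val}(\Lambda)$.*

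**Proposition 5.3.** *Fix $\varepsilon\in(0,1/2)$. There are $K=\mathrm{poly}(n)$, a law $\Lambda$ with $\mathrm{BRev}=1$ and $\kappa=2/3$, and a polynomial-time encoding with $n\le m\le\mathrm{poly}(n)$, such that:*

- *If $G$ is 3-colorable, the hypothesis of Lemma 5.1 holds with $K\eta=o(1)$.*
- *If $G$ is far, a truthful mechanism of size $\mathrm{poly}(m)$ earns at least $m^{1/2-\varepsilon}$.*

# Appendix

## A Further Related Works

**Verifiable Truthfulness** The closest question is that of Brânzei and Procaccia (2015). They bound the quality of verifiably truthful decision trees for facility location, and propose the same study for other mechanism design problems. Our bounds concern revenue and cover every representation and proof system at once.

Chawla et al. (2012) and Gergatsouli et al. (2019) prove query lower bounds for turning a black-box allocation rule into a truthful one. Here the benchmark is already truthful, and its code may be inspected.

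**Complexity of Optimal Mechanisms** Exact optimal design is #P-hard (Daskalakis et al., 2014). Dughmi et al. (2014) prove exponential sample and representation bounds for approximating the optimal revenue under general correlated priors. In our instances, both the prior and a nearly optimal mechanism have small circuits. The loss comes solely from the need to guarantee truthfulness.

**Representing Convex Functions** Hertrich and Loho (2024) bound the size of input-convex networks from below by extension complexity. Together with Black et al. (2026), this separates input-convex from ordinary networks exponentially. These results concern the representation of a given function by polyhedral networks, and do not apply to other convex layers.

**Techniques We Build On**

- Algebraic codes with a crowded Hamming ball, followed by a random linear projection, come from Dumer et al. (2003).
- Placing different lotteries at different value scales follows Briest et al. (2015) and Hart and Nisan (2019).
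- Lemma 5.1 is in the spirit of Haghpanah and Hartline (2021) on pure bundling, and of Yang (2022) on the sufficiency of downward incentive constraints.
- The adaptive sources in Step 5 below generalize those of Santha and Vazirani (1986).

## B Supplementary Lemmas

We use three published results.

**Lemma B.1** (Petrank, 1994). *There is a rational $\alpha>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\alpha$ fraction of the edges monochromatic.*

**Lemma B.2** (Garcia & Stichtenoth, 1996; Guruswami & Sudan, 1999, 2001; see Guruswami, 2004, Chapter 6). *Fix a prime power $s$ and let $q=s^2$. For every $j\ge1$, $N=(s-1)s^j$ and $1\le d<N$, there is a linear code $C\subseteq\mathbb F_q^N$ with these properties.*

- *It contains the all-ones word and has codimension at most $d-1+s^j$.*
- *Given a suitable representation of size $\mathrm{poly}(N)$ and rational weights $w_i(\sigma)\in[0,1]$, one can list in polynomial time all $a\in C$ with*
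$$\sum_i w_i(a_i)\ge\Big((N-d)\sum_{i,\sigma}w_i(\sigma)^2\Big)^{1/2}+\frac12 .$$

This is the one-point algebraic-geometry code of designed distance $d$ on the Garcia–Stichtenoth curve of genus at most $s^j$, together with its weighted list decoder.

**Lemma B.3** (Grötschel et al., 1988, Chapter 6). *For rational polytopes, polynomial bit size of the vertices is equivalent to polynomial bit size of the individual defining inequalities. Given such a bound, exact linear optimization and exact separation reduce to each other in polynomial time. With either oracle one can, in polynomial time, find an optimal vertex and write any rational point of the polytope as a convex combination of vertices.*

## C Omitted Proofs

### C.1 Proof of Proposition 4.2

**Step 1: a decodable code with a crowded coset.** Let $s=3^{19}$ and $q=s^2$. Take the least $j\ge1$ with $k:=2s^j\ge8n$. Put $N=(s-1)k/2$, so that $k,N=O(n)$. Let $C$ be the code of Lemma B.2 with $d=8k+1$. Its codimension is at most $8.5k$, so it has at most $s^{17k}$ cosets.

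The number of words of Hamming weight exactly $6k$ is
$$\binom N{6k}(q-1)^{6k}\ge\Big(\frac{(s-1)(s^2-1)}{12}\Big)^{6k}\ge\Big(\frac{s^3}{27}\Big)^{6k}=3^k s^{17k}.$$
Hence some coset $C'$ contains a set $W$ of exactly $3^k$ words of weight $6k$.

Let $\iota(a)\in\Delta(\mathbb F_q)^N$ be the one-hot encoding of a word $a$. We have the following decoder.

> **(Dec)** Given a rational $u\in\Delta(\mathbb F_q)^N$, all words $a$ of $C$, or of $C'$, with $\frac12\|u-\iota(a)\|_2^2\le4k$ can be listed in polynomial time.

Indeed, such a word satisfies
$$\langle u,\iota(a)\rangle\ge\frac{N-8k+\|u\|_2^2}{2}=\frac{(N-d)+\|u\|_2^2}2+\frac12\ge\sqrt{N-d}\,\|u\|_2+\frac12 .$$
So Lemma B.2 applies to $C$. For $C'$, first translate the symbols by a coset representative.

**Step 2: attaching colorings.** Let $\bar e$ be the average of $\iota(e)$ over $e\in W$. We claim that there is an $\mathbb F_3$-affine map $T:\mathbb F_q^N\to\mathbb F_3^n$ such that every fiber $W_\chi=\{e\in W:Te=\chi\}$ is nonempty and
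$$\big\|\mathbb E_{e\in W_\chi}\iota(e)-\bar e\big\|_\infty\le3^{1-2n}. \tag{2}$$

Choose $T$ uniformly, so that its values are uniform and pairwise independent. Let $W'$ be $W$ or one of the $qN$ sets $\{e\in W:e_i=\sigma\}$. The count $|W'\cap W_\chi|$ has mean $3^{-n}|W'|$ and variance at most $3^{k-n}$. By Chebyshev's inequality, it deviates from its mean by more than $3^{-2n}\cdot3^{k-n}$ with probability at most $3^{5n-k}\le3^{-3n}$.

There are only $(qN+1)3^n$ pairs $(W',\chi)$, so some $T$ has no such deviation. For this $T$ all fibers are nonempty. Each ratio $|W'\cap W_\chi|/|W_\chi|$ is within $2\cdot3^{-2n}/(1-3^{-2n})$ of $|W'|/|W|$, which gives (2).

Let $L$ be the linear part of $T$. Differences of words in $W$ lie in $C$, so $L(C)=\mathbb F_3^n$. The advice consists of the representation of $C$, a generator matrix, a representative of $C'$, the map $T$ and the vector $\bar e$.

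**Step 3: the base distributions.** Orient the edges $E$ of $G$. For $\chi\in\mathbb F_3^n$ and an edge $g$, let $\partial\chi(g)$ be the color of its head minus the color of its tail. Let
$$\Pi=\Delta(\mathbb F_q)^N\times\Delta(\mathbb F_3)^E\subseteq\mathbb R^{\Omega_0},\qquad \Omega_0=([N]\times\mathbb F_q)\sqcup(E\times\mathbb F_3).$$
Write a point of $\Pi$ as $z=(z',z'')$, with *code part* $z'$ and *edge part* $z''$. Define two families of points.

- For $b\in C'$, the point $B(b)$ has code part $\iota(b)$. On edge $g$ it is the point mass at $\partial(Tb)(g)$.
- For $a\in C$, the point $A(a)$ has code part $\mathbb E_{e\in W}\,\iota(a+e)$, which is computed by permuting the entries of $\bar e$. On edge $g$ it is uniform on the two symbols other than $\partial(La)(g)$.

For $z\in\Pi$ put $\hat z=\big(z'/(2N),\,z''/(2|E|)\big)\in\Delta(\Omega_0)$. Let $\mu_0$ and $\nu_0$ be the laws of $\widehat{A(a)}$ and $\widehat{B(b)}$ for uniform $a\in C$ and $b\in C'$.

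Since $C$ contains the all-ones word and $L(C)=\mathbb F_3^n$, both $A(a)$ and $B(b)$ have uniform mean in every simplex factor. So $\mu_0$ and $\nu_0$ have the same mean.

Suppose $\chi$ is a proper coloring. Draw $a\in C$ uniformly. Independently draw a uniform sign, and then a uniform $e\in W_{\pm\chi}$. The word $b=a+e$ is uniform on $C'$, and $Tb=La\pm\chi$.

Because $\partial\chi(g)\neq0$ for all $g$, the edge part of $\mathbb E[B(b)\mid a]$ equals that of $A(a)$. By (2), the code parts differ by at most $3^{1-2n}$ in each entry. After normalization the $\ell_1$ error is at most $q\,3^{1-2n}/2\le3^{-n}$. Thus
$$G\text{ is 3-colorable}\ \Longrightarrow\ \mu_0\preceq_{3^{-n}}\nu_0. \tag{3}$$

**Step 4: an efficient separating polytope.** Suppose now that $G$ is far. For $a\in C$ define the linear functions
$$d_a(z)=\sum_i\sum_{\sigma\ne a_i}z'_i(\sigma),\qquad \ell_a(z)=\frac{d_a(z)}{7k}+\frac1{\alpha|E|}\sum_{g\in E}z''_g\big(\partial(La)(g)\big).$$
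At $B(b)$, the last sum counts the monochromatic edges of the coloring $Tb-La$. At $A(a)$ it vanishes, and $d_a(A(a))=6k$. Therefore
$$\ell_a(B(b))\ge1\ \text{ for all }a\in C,\ b\in C',\qquad \ell_a(A(a))=\tfrac67. \tag{4}$$

Let $\psi(u)=\frac12(N-\|u\|_2^2)$. Expanding the square gives, for $z\in\Pi$,
$$\tfrac12\|z'-\iota(a)\|_2^2=d_a(z)-\psi(z'). \tag{5}$$
Define $\tilde\psi$ like $\psi$, but replace the square of each coordinate by its piecewise-linear interpolant at the multiples of $1/q$. The interpolant exceeds the square by between $0$ and $1/(4q^2)$. So $\tilde\psi$ is concave and piecewise linear, and
$$\psi\ge\tilde\psi\ge\psi-\frac{N}{8q}\ge\psi-\frac k{16}. \tag{6}$$

Define three polytopes:
$$U=\{z\in\Pi:\tilde\psi(z')\ge3k\},\qquad P=\operatorname{conv}\big(U\cup\{B(b):b\in C'\}\big),$$
$$Q=\{z\in P:\ \ell_a(z)\ge1\text{ for all }a\in C\}.$$
The polytope $U$ contains the uniform point. Separation over it amounts to checking membership in $\Pi$ and evaluating $\tilde\psi$ with a supergradient.

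The defining inequalities of $U$ have polynomial bit size. Hence so do the vertices of $P$, and then the inequalities of $Q$. Thus Lemma B.3 applies to all three polytopes. By (4), $Q$ contains every $B(b)$.

**Claim 1.** *Linear optimization over $P$ takes polynomial time.*

*Proof.* Given an objective $c=(c',c'')$, compute a maximizer $z$ over $U$. Run (Dec) on $z'$ for the coset $C'$. Return the best point among $z$ and the listed points $B(b)$.

It suffices to show that every $b$ with $\langle c,B(b)\rangle>\langle c,z\rangle$ is listed. The edge part is unconstrained in $U$, so $z''$ maximizes $c''$ over $\Delta(\mathbb F_3)^E$. Hence $\langle c',\iota(b)\rangle>\langle c',z'\rangle$.

Suppose that $\frac12\|z'-\iota(b)\|_2^2>4k$, and let $u=\frac78z'+\frac18\iota(b)$. Since $\psi(\iota(b))=0$,
$$\psi(u)=\tfrac78\psi(z')+\tfrac7{64}\cdot\tfrac12\|z'-\iota(b)\|_2^2>\tfrac{21}8k+\tfrac7{16}k=3k+\tfrac k{16}.$$
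By (6), $(u,z'')\in U$. Its objective value exceeds that of $z$, a contradiction. So (Dec) lists $b$. ∎

**Claim 2.** *Separation over $Q$, and hence optimization over $Q$, takes polynomial time.*

*Proof.* Given $z$, use Claim 1 and Lemma B.3 either to separate $z$ from $P$ or to write it as a convex combination of vertices of $P$. In the second case, run (Dec) for $C$ on the code part of each of these vertices. Test $\ell_a(z)\ge1$ for every listed $a$.

Suppose $\ell_a(z)<1$ for some $a\in C$. Then some vertex $w$ of the combination has $\ell_a(w)<1$. By (4), $w$ is not one of the points $B(b)$, so $w\in U$. Thus $d_a(w)<7k$ and $\psi(w')\ge3k$. By (5), $\frac12\|w'-\iota(a)\|_2^2<4k$, so $a$ is listed and the violated inequality is found. ∎

**Step 5: amplification.** Write $\ell_a(z)=\langle c_a,\hat z\rangle$. The entries of $c_a$ lie in $[0,\Gamma]$ for the absolute constant $\Gamma=\max\{s,2/\alpha\}$. Fix a constant $r$ with $\exp(-2r/(14\Gamma)^2)\le\delta$.

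Let $\Omega=\Omega_0^r$. Let $\mu$ and $\nu$ be the laws of tensor products of $r$ independent samples from $\mu_0$ and $\nu_0$, respectively. Their means agree, and (3) gives part (a) with $\eta=r3^{-n}$.

For part (b), let $\hat Q=\{\hat z:z\in Q\}$. Call a law of $(\omega_1,\dots,\omega_r)\in\Omega$ *admissible* if each $\omega_i$, conditioned on any prefix of positive probability, has a law in $\hat Q$. Define
$$Y=\{y\in[0,1]^\Omega:\ \langle y,z\rangle\le\delta\text{ for every admissible }z\}.$$
Every $z\in\operatorname{supp}\nu$ is admissible, which gives the first inequality in (b).

Now let $z=\bigotimes_{i=1}^r\widehat{A(a_i)}$, and let $y$ be the indicator of the event
$$\sum_{i=1}^r c_{a_i}(\omega_i)\le\tfrac{13}{14}r .$$
Under $z$ the summands are independent with mean $6/7$. Hoeffding's inequality gives $\langle y,z\rangle\ge1-\delta$. Under an admissible law, every summand has conditional mean at least $1$. The Azuma–Hoeffding inequality then bounds the probability of the event by $\delta$. Hence $y\in Y$, which gives the second inequality.

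Finally, for given $y$ we can maximize $\langle y,z\rangle$ over admissible $z$ by backward induction. This takes one optimization over $\hat Q$ for each of the $O(|\Omega|)$ prefixes, and an optimal choice at each prefix is a vertex of $\hat Q$.

So $Y$ is cut out of the cube by finitely many inequalities whose coefficients are products of $r$ vertex coordinates. The backward induction is a separation oracle for $Y$, and Lemma B.3 gives exact optimization over $Y$. ∎

### C.2 Proof of Lemma 5.1

If the least payment over $\mathcal T$ is negative, subtract it from all payments. Both before and after this change, some report has a nonpositive price, so the regrets are unchanged. The new payments are at least $\max\{p,0\}$. We may therefore assume $p\ge0$.

For $v\sim D_l$, put
$$\bar x_l=\mathbb E\langle x(\lambda_lv),v\rangle\in[0,1],\qquad \bar p_l=\mathbb E\,p(\lambda_lv),\qquad \rho_l=\mathbb E\,\mathrm{rgt}(\lambda_lv).$$
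Set $\bar x_0=\bar p_0=0$.

For $1\le j<l$, take the coupling $(v,\tilde v)$ of $D_j$ and $D_l$, and let type $\lambda_l\tilde v$ report $\lambda_jv$. Conditioning on $v$ shows that $\mathbb E\langle x(\lambda_jv),\tilde v\rangle\ge\bar x_j-\eta$. Hence
$$\lambda_l\bar x_l-\bar p_l+\rho_l\ge\lambda_l(\bar x_j-\eta)-\bar p_j .$$
For $j=0$ the same inequality follows from the option of walking away. Thus
$$\frac{\bar p_l-\bar p_j}{\lambda_l}\le\bar x_l-\bar x_j+\eta+\frac{\rho_l}{\lambda_l}\qquad(0\le j<l). \tag{7}$$

Let $l_0=0$, and let $l_1<\dots<l_J$ be the indices at which $\bar p_l$ strictly exceeds all its earlier values. Then
$$\mathbb E\,p\le\sum_lf_l\max_{j\le l}\bar p_j=\sum_{i=1}^J\Pr[\lambda\ge\lambda_{l_i}]\,(\bar p_{l_i}-\bar p_{l_{i-1}})\le\mathrm{BRev}(\Lambda)\sum_{i=1}^J\frac{\bar p_{l_i}-\bar p_{l_{i-1}}}{\lambda_{l_i}} .$$
By (7) and telescoping, the last sum is at most $1+K\eta+\sum_l\rho_l/\lambda_l$. Finally, $\sum_l\rho_l/\lambda_l\le\sum_lf_l\rho_l/\kappa\le\xi/\kappa$. ∎

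### C.3 Proof of Proposition 5.2

The items are indexed by $\Omega^K$. Since $K$ is constant, $n\le m\le\mathrm{poly}(n)$.

Suppose $G$ is 3-colorable and $j<l$. Couple the factors $j,\dots,l-1$ independently by Proposition 4.2(a), and couple the other factors identically. This gives $D_j\preceq_\eta D_l$ with $\eta=O(3^{-n})$.

Suppose $G$ is far. Offer the empty allocation for free. For each $l\in[K]$ and $y\in Y$, offer the *level-$l$ option*
$$x(\omega^1,\dots,\omega^K)=y(\omega^l)\qquad\text{at price }(1-2\delta)\lambda_l .$$
For any report, a best option is found exactly by $K$ linear optimizations over $Y$. The mechanism that assigns such an option is truthful and has polynomial circuit size.

A level-$l$ type values the level-$j$ option $y$ at $\lambda_l\langle y,z_j\rangle$. Since $z_l\in\operatorname{supp}\mu$, some level-$l$ option gives her utility at least $\delta\lambda_l>0$. For $j<l$ we have $z_j\in\operatorname{supp}\nu$, and prices are positive. So every level-$j$ option gives her utility strictly below $\delta\lambda_l$.

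She therefore takes an option of level at least $l$, and pays at least $(1-\varepsilon)\lambda_l$. ∎

### C.4 Proof of Proposition 5.3

Apply Proposition 4.2 with $\delta=1/5$. Let $D=|\Omega|$, and let $\bar z$ be the common mean of $\mu$ and $\nu$. Choose a power of two $K=\mathrm{poly}(n)$, depending only on $n$, such that $D\le K^{\varepsilon/4}$. Let $\lambda_l=3^{l-1}$ and $\Pr[\lambda\ge\lambda_l]=3^{1-l}$ for $l\in[K]$. Then $\mathrm{BRev}=1$, $\kappa=2/3$ and $\mathrm{Val}\ge2K/3$.

**The encoding.** Let $(h_{ij})$ be the $K\times K$ Sylvester–Hadamard matrix, and let $\tau=1/\lceil\sqrt K\log_2K\rceil$. There are $m=2DK$ items, indexed by $(\omega,i,\pm)$. Set
$$S_{\omega,i}=\tau\sum_{j=1}^Kh_{ij}\big(z_j(\omega)-\bar z(\omega)\big),\qquad v^\circ(\omega,i,\pm)=\frac{1\pm S_{\omega,i}}m .$$
Define $v$ like $v^\circ$, but with each $S_{\omega,i}$ clipped to $[-1,1]$. Then $v$ is a probability vector.

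At each level, $S_{\omega,i}$ is a sum of $K$ independent centered terms, each ranging over an interval of length $\tau$. By Hoeffding's inequality and a union bound,
$$\Pr[v\ne v^\circ]\le2DK\,e^{-2\log_2^2K}.$$
Also $\|v-v^\circ\|_1\le K$ always. So $\mathbb E\|v-v^\circ\|_1=o(1/K)$ at every level.

**Colorable graphs.** The vector $v^\circ$ is affine in $(z_1,\dots,z_K)$. Changing one $z_j$ by a vector $u$ changes $v^\circ$ by $(\tau/D)\|u\|_1\le\|u\|_1$ in $\ell_1$ norm. Coupling the factors as in C.3 therefore gives $D_j\preceq_\eta D_l$ with $\eta=O(K3^{-n})+o(1/K)$. Hence $K\eta=o(1)$.

**Far graphs.** Put $\gamma=\tau/(4D)$. Offer the empty allocation for free. For each $l$ and $y\in Y$, offer
$$x(\omega,i,\pm)=\tfrac12+\gamma\langle y,\bar z\rangle\pm\tfrac14h_{il}\,y(\omega)\ \in[0,1]\qquad\text{at price }\gamma\lambda_l/2 .$$
This allocation is affine in $y$. So best responses are again computed exactly in polynomial time, and the resulting mechanism is truthful.

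Orthogonality of the Hadamard columns gives
$$\langle x,v^\circ\rangle=\tfrac12+\gamma\langle y,\bar z\rangle+\frac{\tau K}{2m}\langle y,z_l-\bar z\rangle=\tfrac12+\gamma\langle y,z_l\rangle .$$
Consider a level-$l$ type with $v=v^\circ$. Her best level-$l$ option gives utility at least $\lambda_l(\frac12+\frac3{10}\gamma)$. Every lower option gives at most $\lambda_l(\frac12+\frac15\gamma)$. She therefore pays at least $\gamma\lambda_l/2$.

For large $n$ the revenue is at least
$$(1-o(1))\,\frac\gamma2\cdot\frac{2K}3\ \ge\ \frac{\sqrt K}{32D\log_2K}=\frac{\sqrt{m/2}}{32D^{3/2}\log_2K}\ \ge\ m^{1/2-\varepsilon},$$
where the last step uses $D^{3/2}\le m^{3\varepsilon/8}$. ∎

### C.5 Proof of Theorems 3.1 and 3.3

We may assume that $\varepsilon$ is rational. Let $F_G$ be the prior from Proposition 5.2 or 5.3, respectively. Let the family consist of the priors $F_G$ for far graphs with $n$ sufficiently large. Part 1 of each theorem is then immediate.

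Set $\xi=\varepsilon\kappa/4$, and note that $\kappa\le f_l\lambda_l\le\mathrm{BRev}$ for all $l$. Suppose part 2 fails for some $\xi$-truthful $\mathcal A$ and some $c$. Then every sufficiently large far graph has a parameter $\theta$, with $|\theta|\le m^c$, whose revenue exceeds $(1+\varepsilon)\mathrm{BRev}$.

For any pair $(G,\theta)$, consider the mechanism $\mathcal A_{F_G,\theta}$ and define
$$\hat p(t)=\min\{\|t\|_1,\max\{p(t),0\}\},\qquad V(G,\theta)=\mathbb E_{F_G}[\hat p]/\mathrm{BRev}.$$
Since $\mathrm{rgt}(t)\ge\max\{0,\,p(t)-\|t\|_1\}$, we have $p-\mathrm{rgt}\le\hat p\le\max\{p,0\}$. For large $n$ this has two consequences.

- If $G$ is far, then $V(G,\theta)\ge1+3\varepsilon/4$ for some $\theta$ with $|\theta|\le m^c$.
- If $G$ is 3-colorable, then Lemma 5.1 gives $V(G,\theta)\le1+\varepsilon/4+o(1)\le1+\varepsilon/2$ for every $\theta$.

Now
$$V(G,\theta)=\sum_{l=1}^K\frac{f_l\lambda_l}{\mathrm{BRev}}\ \mathbb E\big[\hat p/\lambda_l\ \big|\ \text{level }l\big].$$
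The coefficients and the random variables all lie in $[0,1]$. For each $n$ there are only $2^{\mathrm{poly}(n)}$ pairs $(G,\theta)$ with $|\theta|\le m^c$. By Hoeffding's inequality and a union bound, some fixed list of $\mathrm{poly}(n)$ seeds estimates every conditional expectation within $\varepsilon/(10K)$, for all these pairs at once. Add this list to the advice.

A nondeterministic machine guesses $\theta$, estimates $V(G,\theta)$ within $\varepsilon/10$, and accepts if the estimate exceeds $1+5\varepsilon/8$. It runs in polynomial time with polynomial advice. It accepts all large far graphs and rejects all large 3-colorable graphs. Small graphs are decided directly. By Lemma B.1, $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, a contradiction. ∎

### C.6 Proof of Corollary 3.2

If $\lambda\in[1,H]$, then $\mathrm{BRev}\ge1$ and
$$\mathrm{Val}=1+\int_1^H\Pr[\lambda\ge u]\,du\le(1+\ln H)\,\mathrm{BRev}.$$
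An optimal bundle price is the total value of some type, so it has polynomial bit size. Hence bundling guarantees $1/(1+\ln H)$.

Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Let $\Lambda$ be supported on a fine rational grid in $[1,H]$ that contains $1$, with $\Pr[\lambda\ge u]=1/u$ at the grid points. Then $\mathrm{BRev}=1$, and $\mathrm{Val}\ge1+\ln H-\varepsilon$ for a fine enough grid. By Theorem 3.1, any guaranteed fraction is at most
$$\frac{1+\varepsilon}{(1-\varepsilon)(1+\ln H-\varepsilon)}.$$
Letting $\varepsilon\to0$ proves the first case.

Assume instead $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Whether a circuit computes a truthful mechanism on $\mathcal T$ is a coNP property, since a violation involves at most two reports. It therefore has polynomial-size certificates that can be checked with polynomial advice.

Let $\theta$ consist of a circuit and a certificate. Run the circuit if the certificate is valid, and sell nothing otherwise. This architecture is $0$-truthful and guarantees the fraction $1$. ∎

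## D Discussions

**Leaving the optimization to the buyer** One can avoid Definition 2.1 by posting an arbitrary, possibly nonconvex, pricing network and letting the buyer choose. The obstacle then moves from certifying truthfulness to certifying revenue.

Indeed, take any polynomial-time proof system that accepts a prior only if some truthful mechanism earns more than $(1+\varepsilon)\mathrm{BRev}$ on it. By Lemma 5.1, it rejects $F_G$ for all large 3-colorable $G$. Under our assumption, it must therefore lack polynomial-size proofs for infinitely many priors in our families.

**Scope** Our results are worst-case and asymptotic. The item values are correlated, the constants are very large, and parameter size is measured in bits. The theorems do not dispute the experiments of [PFM], which use independent values. They show that a general guarantee beyond bundling needs an assumption stronger than the existence of a good, efficient, truthful mechanism. We do not know whether the exponent $1/2$ in Theorem 3.3 is optimal.
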